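# The adjusted Rand Index with error bars – Optimal confidence intervals for every multinomial table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multinomial model, the Adjusted Rand Index ($ARI$) of a sample estimates the agreement of two clusterings in a population. We determine how precisely this agreement can be known, with no assumption on (i) the number of clusters, (ii) their sizes, or (iii) the dependence between the clusterings. First, we build a confidence interval, computable in linear time, whose coverage is at least the nominal level for every sample size and every table. Second, we prove that at each individual table its expected length is optimal, up to a factor depending only on the level. The optimal length is the sum of a standard error and of a term driven by the largest cell count. Finally, we give a Berry–Esseen bound for the studentized $ARI$ with an absolute constant. When this bound vanishes, and the clusterings are neither nearly identical nor nearly a single cluster, the leading constant of the interval is optimal too, even if the delta method degenerates.

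**Keywords:** Clustering · Rand Index · Multinomial distribution · Confidence intervals · Instance optimality

## 1 Introduction

Clusterings are routinely compared with the index of Rand (1971), in the adjusted form of Hubert and Arabie (1985). The index is usually computed on a sample, while the conclusions concern a population. One therefore needs to know how far the observed value may be from the population value.

The hypergeometric model behind the usual adjustment cannot answer this question, since it describes independent clusterings of a fixed set. The same holds for the variance derived in that model by Steinley et al. (2016). Following Morey and Agresti (1984), Sundqvist, Chiquet and Rigaill (2020) advocated the multinomial model because it allows dependence and inference to a population. They obtained an unbiased estimator of the numerator of the index, the $MARI$, and an algorithm whose cost does not depend on the number of clusters. They did not provide confidence intervals or lower bounds.

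For one fixed, non-degenerate table, an asymptotic interval follows from Hoeffding (1948) and the delta method. Severiano et al. (2011) compared jackknife and bootstrap intervals by simulation. Neither approach gives a guarantee over all tables. The fluctuations of the index can be of Gaussian, chi-square or Poisson type, its denominator can be arbitrarily small, and the three pair counts that define it can almost cancel.

Two lines of research come close. Normal approximation of degenerate $U$-statistics goes back at least to de Jong (1987); see also Döbler (2023). Studentization is treated by Leung et al. (2023) in the non-degenerate case, and by Cattaneo et al. (2014) and Le Minh (2026) across degeneracy regimes with Gaussian limits. In distribution testing, Adar (2026) found the instance-optimal cost of estimating one collision probability. The $ARI$ is a function of three such probabilities, but treating them separately can lose a factor of almost $\sqrt n$ (Scenario 3 below).

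<p align="center">§</p>

Our contributions are the following.

1. Bound the distance of the studentized $ARI$ to the normal law, for all tables at once (Theorem 1).
2. Construct a confidence interval that is valid for every table and every sample size $n\ge4$, in $O(n)$ time (Theorem 2 and Section 3).
3. Determine the optimal expected length of a valid interval at every table, which is our main result (Theorems 2 and 3). It is attained by our interval and is of order
$$\min\Big\{1,\ \frac{\sigma}{d}+\frac{\mathbb E\max_{k,\ell}n_{k\ell}}{n^2d}\Big\}.$$
Here $\sigma/d$ is the standard error of the linearized index, $d$ is the population denominator and $(n_{k\ell})$ is the contingency table.
4. Prove that the leading constant of the interval cannot be improved in a Gaussian regime that includes rates faster than $n^{-1/2}$ (Theorem 4).

## 2 Statistical Model

### 2.1 The population index and its linearization

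A *table* is a finitely supported probability $\pi=(\pi_{k\ell})$ on $\mathbb N^2$ that is not a point mass. The numbers of rows and columns are unknown. We observe $n\ge4$ independent pairs of labels $Z_1,\dots,Z_n$ with law $\pi$, and set $N=\binom n2$.

For two cells $z,z'$, let $A(z,z')$ and $B(z,z')$ indicate that they share a row and a column, respectively. The means of $A$, $B$ and of their product $AB$ are
$$a=\sum_k\pi_{k.}^2,\qquad b=\sum_\ell\pi_{.\ell}^2,\qquad\theta=\sum_{k,\ell}\pi_{k\ell}^2 .$$
The population index is
$$\rho=\frac{\theta-ab}{d},\qquad d=\frac{a(1-b)+b(1-a)}2>0 .$$
The Cauchy–Schwarz inequality gives $|\rho|\le1$.

For a symmetric kernel $H$, write $H_{ij}=H(Z_i,Z_j)$ and $U(H)=N^{-1}\sum_{i<j}H_{ij}$. Put $\hat a=U(A)$, $\hat b=U(B)$ and $\hat\theta=U(AB)$. A hat on a function of $(\theta,a,b)$ denotes its plug-in value. Thus $\hat\rho$ is exactly Hubert and Arabie's $ARI$. We set $\hat\rho=0$ if $\hat d=0$.

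Define
$$u=\frac\rho2+(1-\rho)b,\qquad v=\frac\rho2+(1-\rho)a,\qquad h=AB-uA-vB .$$
If $(\theta',a',b')$ comes from another table or from the sample, then
$$\begin{aligned}\Gamma:=d'(\rho'-\rho)&=\theta'-\tfrac\rho2(a'+b')-(1-\rho)a'b'\\&=(\theta'-\theta)-u(a'-a)-v(b'-b)-(1-\rho)(a'-a)(b'-b),\end{aligned}\tag{1}$$
$$|d'-d|\le\tfrac12\big(|a'-a|+|b'-b|\big).\tag{2}$$

Every kernel has a Hoeffding decomposition $H(z,z')=\mu+\psi(z)+\psi(z')+g(z,z')$, where $\psi$ is centered and $g$ is centered in each argument. The variance of $T=U(H)-\mu$ is
$$\sigma^2=\sigma_1^2+\sigma_2^2,\qquad\sigma_1^2=4\|\psi\|^2/n,\qquad\sigma_2^2=\|g\|^2/N .$$
Outside Lemma 1, the symbols $\mu,\psi,g,T,\sigma,\sigma_1,\sigma_2$ refer to $H=h$.

Norms and inner products are those of $L^2(\pi)$ or $L^2(\pi\otimes\pi)$. Kernels also act as operators on $L^2(\pi)$, with $\|H\|_{op}\le\max_z\mathbb E|H(z,Z_1)|$. We fix $\alpha\in(0,1/2)$ and put $q=\Phi^{-1}(1-\alpha/2)$. The symbols $\lesssim$ and $\asymp$ hide constants that are absolute or, when a confidence level is involved, depend only on $\alpha$.

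### 2.2 A confidence interval for the Adjusted Rand Index

An interval $I$ computed from the sample is *honest* if $\mathbb P_\pi(\rho\in I)\ge1-\alpha$ for every table $\pi$.

Let $H_i=N^{-1}\sum_{j\ne i}H_{ij}$, with average $\bar H$. We use two seminorms and a variance estimator:
$$S_1(H)^2=\sum_i(H_i-\bar H)^2,\qquad S_2(H)^2=\frac1{N^2}\sum_{i<j}H_{ij}^2,\qquad\hat\sigma^2=\big(S_1(\hat h)^2-S_2(\hat h)^2\big)_+ .$$
The first term is essentially the jackknife variance, which counts $\sigma_2^2$ twice (Efron and Stein, 1981). The subtraction is in the spirit of Cattaneo et al. (2014).

Let $\hat m_0,\hat m_1,\hat m_2$ be the largest cell, row and column counts, divided by $n$, and let $m_i=\mathbb E\hat m_i$. Put
$$\delta=\frac{m_0}n,\qquad\tau=\frac{m_0+(|\rho|+b)m_1+(|\rho|+a)m_2}n,\qquad\mathcal R_n(\pi)=\min\Big\{1,\frac{\sigma+\delta}d\Big\}.$$
Let $\hat\delta,\hat\tau$ be the sample versions of $\delta,\tau$. The scale $\tau$ measures the effect of a single individual on (1). Our interval is
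$$I_n=\Big\{r\in[-1,1]:\ \hat d\,|\hat\rho-r|\le q\hat\sigma+C_\alpha\hat\tau^{1/3}(\hat\sigma+\hat\tau)^{2/3}\Big\},\tag{3}$$
with $C_\alpha$ given by Theorem 2.

### 2.3 Kernels, counts and scales – preparing the study of the interval

We say that $H$ is *$t$-small* if $|H|\le n^2t$ and $\mathbb E|H(z,Z_1)|\le nt$ on the support of $\pi$.

We use two classical tools. The Efron–Stein inequality states that $\mathbb V(Q)\le\sum_j\mathbb E(Q-Q^{(j)})^2$ whenever $Q^{(j)}$ does not depend on $Z_j$. Stein's method bounds the Wasserstein distance $d_W$ from a variable $X$ to $\mathcal N(0,1)$ by the supremum of $|\mathbb E[\phi'(X)-X\phi(X)]|$ over $|\phi'|\le1$, $|\phi''|\le2$. The Kolmogorov distance is then at most $2\sqrt{d_W}$ (Chen et al., 2011).

**Lemma 1 (Small kernels).** *If $H$ is $t$-small, then:*

1. *$\sigma^2+\mathbb ES_1^2+\mathbb ES_2^2\lesssim t\,\mathbb E|H|\le nt^2$;*
2. *the Wasserstein distance from $T$ to $\mathcal N(0,\sigma^2)$ is $\lesssim t$;*
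3. *$\mathbb E|S_1-(\sigma_1^2+2\sigma_2^2)^{1/2}|+\mathbb E|S_2-\sigma_2|\lesssim t$;*
4. *the $L^4$ norms of $T$, $S_1$ and $S_2$ are $\lesssim\sigma+t$.*

*Proof.* Each term in item 1 is $\lesssim n^{-1}\mathbb E(\mathbb E[H_{12}\mid Z_1])^2+n^{-2}\mathbb EH^2\le2t\,\mathbb E|H|$.

Put $f_i=2\psi(Z_i)/n$, $g_{ij}=g(Z_i,Z_j)/N$ and $G_i=\sum_{j\ne i}g_{ij}$. Then $T=\sum_if_i+\sum_{i<j}g_{ij}$, and
$$|f_i|+|g_{ij}|+n\mathbb E[|g_{ij}|\mid Z_i]\lesssim t,\qquad\mathbb Ef_i^2\le\sigma^2/n,\qquad\mathbb Eg_{ij}^2\lesssim\sigma^2/n^2 .$$
We claim that, for $R_i=c_1f_i+c_2G_i$ with $|c_1|,|c_2|\le1$,
$$\sum_i\mathbb ER_i^4+\mathbb V\Big(\sum_iR_i^2\Big)\lesssim t^2\sigma^2 .\tag{4}$$
Given $Z_i$, the $g_{ij}$ are independent and centered. So the conditional means of $G_i^4$ and of $(\sum_jg_{ij}^2)^2$ are at most
$$n\mathbb E[g_{ij}^4\mid Z_i]+3\big(n\mathbb E[g_{ij}^2\mid Z_i]\big)^2\lesssim t^2n\mathbb E[g_{ij}^2\mid Z_i].$$
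This bounds the fourth moments. For the variance, let $R_i^{(j)}=R_i-c_2g_{ij}$ and apply Efron–Stein with $Q^{(j)}=\sum_{i\ne j}(R_i^{(j)})^2$. We have
$$Q-Q^{(j)}=R_j^2+c_2^2\sum_{i\ne j}g_{ij}^2+2c_2\sum_{i\ne j}g_{ij}R_i^{(j)} .$$
The first two terms have just been handled. The square of the last sum is at most $\sum_{i,l\ne j}|g_{lj}||g_{ij}|(R_i^{(j)})^2$. A term with $l=i$ has mean $\lesssim t^2\sigma^2/n^2$, by integrating $Z_j$ first.

For $l\ne i$, use $(R_i^{(j)})^2\le2(R_i^{(j)}-c_2g_{il})^2+2g_{il}^2$. In the first part, integrate $Z_l$ and then $Z_j$. In the second, use $|g_{lj}|\lesssim t$ and integrate $Z_j$. Both means are $\lesssim t^2\sigma^2/n^3$. Summing over $i,j,l$ proves (4).

For item 2, assume $\sigma>0$ and let $X_i=f_i+G_i$, $Y_i=f_i+G_i/2$. Then $\sum_iY_i=T$, the variable $T-X_i$ does not involve $Z_i$, and $Y_i$ is centered given the other observations. Hence, for any function $F$,
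$$\mathbb E[TF(T)]=\sum_i\mathbb E\big[Y_i\big(F(T)-F(T-X_i)\big)\big].\tag{5}$$
Since $\mathbb E\sum_iX_iY_i=\sigma^2$, Taylor's formula bounds Stein's supremum for $T/\sigma$ by
$$\sigma^{-2}\,\mathbb V\Big(\sum_iX_iY_i\Big)^{1/2}+\sigma^{-3}\sum_i\mathbb E|Y_i|X_i^2 .$$
As $X_iY_i=(f_i+3G_i/4)^2-(G_i/4)^2$, this is $\lesssim t/\sigma$ by (4) and Cauchy–Schwarz.

For item 3, take $c_1=(n-2)/(n-1)$ and $c_2=1$. Then $S_1^2=\sum_iR_i^2-n\bar R^2$, with $n\mathbb E\bar R^2\le4\sigma^2/n\lesssim t^2$ and $\mathbb E\sum_iR_i^2=\sigma_1^2+2\sigma_2^2+O(t^2)$. Next, $S_2^2=U(H^2/N)$ has mean $\sigma_2^2+O(t^2)$. Its kernel is $O(t^2)$-small, so its variance is $\lesssim t^2(\sigma_2^2+t^2)$ by item 1. In both cases $\mathbb E|S^2-s^2|\lesssim t(s+t)$, where $s$ is the announced value. We conclude with $|S-s|\le\min\{|S^2-s^2|/s,\ |S^2-s^2|^{1/2}\}$.

These bounds also give item 4 for $S_1$ and $S_2$. Finally, (5) with $F(x)=x^3$ and (4) yield $\mathbb ET^4\lesssim(\mathbb ET^4)^{1/2}(\sigma^2+t\sigma)+t^2\sigma^2$. ∎

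Let $p_0,p_1,p_2$ be the largest cell, row and column probabilities. Put $\bar a=a-\theta$ and $\bar b=b-\theta$.

**Lemma 2 (Largest counts).** *We have $m_i\ge\max(p_i,1/n)$ and*
$$\theta\le m_0\le\sqrt\theta+1/n,\qquad m_1\le m_0+\sqrt{\bar a},\qquad m_2\le m_0+\sqrt{\bar b}.$$
*The displayed inequalities also hold for the sample versions. Moreover $\mathbb V(n\hat m_i)\le nm_i$, and $\mathbb P(\hat m_i<\eta m_i)\le4\eta$ for $0<\eta\le1/2$.*

*Proof.* The first claim is immediate. With $M=n\hat m_0$, we have $M(M-1)\le n(n-1)\hat\theta\le n(M-1)$ and
$$n_{k.}(n_{k.}-M)\le n_{k.}^2-\sum_\ell n_{k\ell}^2\le n(n-1)(\hat a-\hat\theta).$$
This gives the sample inequalities, and Jensen's inequality gives the others.

Deleting an individual lowers a largest count by at most one, and only if that individual belongs to the unique largest class. The variance bound thus follows from Efron–Stein. The last probability is zero if $\eta nm_i\le1$. Otherwise it is at most $4/(nm_i)\le4\eta$ by Chebyshev's inequality. ∎

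The next lemma is what allows us to make no assumption on the table. Put $J=(m_1+m_2)/n$, $\kappa=\sqrt{J/d}$ and $\gamma=1-u-v=(1-\rho)(1-a-b)$. Note that
$$\|h\|^2=\gamma^2\theta+u^2\bar a+v^2\bar b,\qquad\mu=-(1-\rho)ab .\tag{6}$$

**Lemma 3 (Comparison of scales).**

1. *We have $0\le u,v\le3/2$, and $h$ is $2\tau$-small. If $\theta\le1/2$, then $d\ge(a+b)/8$. If in addition $a\ge b$, then $v\ge a/4$.*
2. *We have $\tau\lesssim\delta+\|h\|/n\lesssim\sigma+\delta$. If $\hat d>0$, then $\hat\tau\lesssim\hat\delta+S_2(\hat h)$.*
3. *We have $J\lesssim\delta+\sqrt{\delta d}$, $\ \sigma\kappa\lesssim\tau$, and $\sigma^2+\mathbb V(\hat a)+\mathbb V(\hat b)\lesssim Jd$.*

*Proof.* We have $u=\frac12+(1-\rho)(b-\frac12)\le\frac32$, and similarly for $v$. Expanding gives
$$2du=\theta(1-\theta)+\bar b^2,\qquad2dv=\theta(1-\theta)+\bar a^2 ,\tag{7}$$
so $u,v\ge0$. Also $|h|\le2$ and $\mathbb E|h(z,Z_1)|\le p_0+up_1+vp_2\le2n\tau$. If $\theta\le1/2$, then $a+b\le3/2$, so $ab\le\frac38(a+b)$. If moreover $a\ge b$, then $v\ge(\theta^2+\bar a^2)/(2a)\ge a/4$. This proves item 1.

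For item 2, use Lemma 2 with $|\rho|\le2u+4b$ and $|\rho|\le2v+4a$ to get
$$n\tau\lesssim m_0+\|h\|+b\sqrt{\bar a}+a\sqrt{\bar b}.$$
If $\theta>1/2$, then $m_0>1/2$ absorbs the last two terms. Otherwise assume $a\ge b$, so that $a\sqrt{\bar b}\le4\|h\|$. If $\theta\ge b/2$, then (7) gives $u\ge b/8$, whence $b\sqrt{\bar a}\le8\|h\|$. If $\theta<b/2$, then $b\sqrt{\bar a}\le a\sqrt b\le a\sqrt{2\bar b}$. This proves the first inequality. The same algebra applies to the sample, where $NS_2(\hat h)^2$ replaces $\|h\|^2$.

Since $\mathbb V(h)\lesssim n^2\sigma^2$, the second inequality reduces to $\mu^2\lesssim\mathbb V(h)+m_0^2$. We may assume $\theta\le0.01$ and $a\ge b$.

- Suppose $a\le0.99$. If $Z_1,Z_2$ lie in different rows and $Z_3,Z_4$ in different columns, some pair among the four differs in both coordinates. Hence $\mathbb P(h=0)\ge(1-a)(1-b)/6\gtrsim1$, and $\mathbb V(h)\gtrsim\mu^2$.
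- Suppose $a>0.99$. Then $\bar b\le1-a$ gives $b\le0.02$ and $|\mu|\le0.04$, while $v\ge0.24$. As $h=-v$ on an event of probability $\bar b$, we get $\bar b\lesssim\mathbb V(h)$. Finally $\mu^2\le8\theta^2+8\bar b^2$.

For item 3, suppose first $\theta>1/2$. Then $\delta\asymp\tau\asymp J\asymp1/n$. The variances of $A$, $B$ and $h$ are $\lesssim1-\theta\le2-a-b\le4d$, and $\mathbb V(U(H))\le2\mathbb V(H)/n$. All the claims follow.

Suppose now $\theta\le1/2$. The bound on $J$ follows from Lemma 2, $a+b\le8d$ and $1/n\le\sqrt\delta$. By Lemma 1 and $\theta=\rho d+ab$,
$$\sigma^2\lesssim\tau(\theta+ua+vb)\lesssim\tau d\,\big(|\rho|+\min(a,b)\big)\le\tau^2d/J .$$
This is $\sigma\kappa\lesssim\tau$, and it implies $\sigma^2\lesssim Jd$ because $\tau\lesssim J$. Lastly, $A$ is $(m_1/n)$-small, so $\mathbb V(\hat a)\lesssim am_1/n\lesssim Jd$. The same holds for $\hat b$. ∎

**Lemma 4 (Effect of plugging in).** *Suppose $\kappa\le1$. There are an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim\kappa^4$ and a variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\lesssim\tau$ such that, on $\Omega$,*
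$$\hat d\ge d/2,\qquad|\hat d(\hat\rho-\rho)-T|\le\mathcal E,\qquad|\hat\sigma-\sigma|\le\mathcal E,\qquad S_2(\hat h)\le\sigma+\mathcal E .$$
*Moreover, for $0<\eta\le1/2$,*
$$\mathbb P\big(\hat\tau\notin[\eta\tau/2,\ 2\tau/\eta]\big)\lesssim\eta+\kappa+n^{-1/4}.\tag{8}$$

*Proof.* Let $D_A=|\hat a-a|+S_1(A)+S_2(A)$, define $D_B$ likewise, and put $D=D_A+D_B$. By Lemmas 1 and 3, the $L^4$ norm of $D$ is $\lesssim\sqrt{Jd}+J\lesssim\kappa d$, and
$$\mathbb E[D_AD_B]\lesssim\sqrt{am_1\,bm_2}/n\le\tau .$$
Take $\Omega=\{D\le d\}$. On this event, (2) gives $\hat d\ge d/2$, and (1) gives $|\hat d(\hat\rho-\rho)-T|\le2D_AD_B$.

Next, $\hat u-u=(1-\rho)(\hat b-b)+(\hat\rho-\rho)(\frac12-\hat b)$, and symmetrically for $\hat v$. So on $\Omega$, for $i=1,2$,
$$|S_i(\hat h)-S_i(h)|\lesssim D_AD_B+|\hat\rho-\rho|D\lesssim D_AD_B+|T|D/d .$$
The right side has mean $\lesssim\tau+\sigma\kappa\lesssim\tau$. By Lemma 1, $S_1(\hat h)$ and $S_2(\hat h)$ are therefore within some $\mathcal E'$ of $(\sigma_1^2+2\sigma_2^2)^{1/2}$ and $\sigma_2$, where $\mathbb E\mathcal E'\lesssim\tau$. It follows that $|\hat\sigma^2-\sigma^2|\lesssim\mathcal E'(\sigma+\mathcal E')$, whence $|\hat\sigma-\sigma|\lesssim\mathcal E'$. Take for $\mathcal E$ a multiple of $\mathcal E'+D_AD_B$.

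For (8), let $\tau'$ be $\tau$ with $\rho,a,b$ replaced by their estimates and the $m_i$ unchanged. We have $J\,\mathbb E[1_\Omega|\hat\rho-\rho|]\lesssim(\sigma+\tau)\kappa^2\lesssim\tau\kappa$. Since $m_2\lesssim\sqrt b+1/n$,
$$\mathbb E|\hat b-b|\lesssim b^{3/4}n^{-1/2}+b^{1/2}n^{-1}\lesssim n^{-1/4}(b+1/n),$$
and $(b+1/n)m_1/n\le\tau$. The symmetric bounds hold for $\hat a$. Hence $\mathbb E[1_\Omega|\tau'-\tau|]\lesssim\tau(\kappa+n^{-1/4})$. The ratio $\hat\tau/\tau'$ lies between the smallest and the largest of the $\hat m_i/m_i$. Lemma 2 and Markov's inequality finish the proof. ∎

### 2.4 Normal approximation, coverage and length

**Theorem 1 (Berry–Esseen bound).** *There is an absolute constant $C$ such that, for every $n\ge4$ and every table with $\sigma>0$,*
$$\sup_x\Big|\mathbb P\big(\hat d(\hat\rho-\rho)\le x\hat\sigma\big)-\Phi(x)\Big|\le C\sqrt{\tau/\sigma}.$$

*Proof.* We may assume that $\varepsilon=\tau/\sigma$ is small. Then $\kappa\lesssim\varepsilon$ by Lemma 3, and Lemma 4 applies. Except with probability $O(\sqrt\varepsilon)$, the event $\Omega$ holds and $\mathcal E\le\sqrt\varepsilon\sigma$. The event in the statement then lies between the two events $\{T/\sigma\le x\pm(1+|x|)\sqrt\varepsilon\}$. By Lemma 1, both have probability $\Phi(x)+O(\sqrt\varepsilon)$, uniformly in $x$. ∎

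The interval (3) remains valid when this approximation fails.

**Theorem 2 (Coverage and length).** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $n\ge4$ and every table,*
$$\mathbb P_\pi(\rho\in I_n)\ge1-\alpha\qquad\text{and}\qquad\mathbb E_\pi|I_n|\lesssim\mathcal R_n(\pi).$$
*Along any sequence of tables with $\tau/\sigma\to0$, we have $|I_n|\le(1+o_P(1))\,2q\sigma/d$.*

*Proof.* Let $\varepsilon=\tau/\sigma\in(0,\infty]$. We prove coverage in three cases. Each one only requires $C_\alpha$ to be large enough.

*Case 1: $\varepsilon\le\varepsilon_0$.* Here $\kappa\lesssim\varepsilon$, and $n^{-1/2}\lesssim\varepsilon$ because $\sigma^2\lesssim n\tau^2$. Apply Lemma 4 with $\eta=\sqrt\varepsilon$. Except with probability $O(\sqrt\varepsilon)$, the event $\Omega$ holds, $\mathcal E\le\sqrt\varepsilon\sigma\le\sigma/2$ and $\hat\tau\ge\varepsilon^{3/2}\sigma/2$. The last term of (3) is then at least $C_\alpha\sqrt\varepsilon\sigma/2$. So if $C_\alpha\ge2(c+q+1)$, Lemma 1 gives
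$$\mathbb P(\rho\notin I_n)\le2\Phi(-q-c\sqrt\varepsilon)+C_1\sqrt\varepsilon,$$
with $C_1$ absolute. Choose $c=C_1/(2\Phi'(q+1))$, and then $\varepsilon_0\le c^{-2}$ small enough. The right side is at most $\alpha$.

*Case 2: $\varepsilon>\varepsilon_0$, $\kappa\le\kappa_0$ and $n\ge n_0$.* Choose $\eta,\kappa_0,n_0$ so that, with probability at least $1-\alpha/2$, the event $\Omega$ holds and $\hat\tau\ge\eta\tau/2$. By Markov's inequality, $|T|+\mathcal E\lesssim\sigma+\tau\lesssim\tau$ with probability at least $1-\alpha/2$. On the intersection, $\hat d|\hat\rho-\rho|\le C_\alpha\hat\tau$.

*Case 3: $n<n_0$ or $\kappa>\kappa_0$.* It suffices that $2\hat d\le C_\alpha\hat\tau$, since then $I_n=[-1,1]$. If $n<n_0$, this follows from $\hat\tau\ge n^{-2}$. If $\kappa>\kappa_0$, Lemma 3 gives $d+J\lesssim\delta$, so $\mathbb E\hat d\lesssim d+\sqrt{Jd}\lesssim\delta$ by (2). Markov's inequality and Lemma 2 then give $\hat d\lesssim\hat\delta\le\hat\tau$ with probability at least $1-\alpha$.

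For the length, we may assume that $\delta/d$ is small, since $|I_n|\le2$. Lemma 3 then gives $\kappa^4\lesssim\delta/d$ and $\kappa\le1$. On $\Omega$, Lemmas 3 and 4 give $|I_n|\lesssim(\sigma+\mathcal E+\hat\delta)/d$. Therefore
$$\mathbb E|I_n|\lesssim\kappa^4+(\sigma+\tau+\delta)/d\lesssim(\sigma+\delta)/d .$$
Finally, if $\tau/\sigma\to0$, then $\kappa\to0$. Thus $\hat d/d\to1$, $\hat\sigma/\sigma\to1$ and $\hat\tau/\sigma\to0$ in probability. ∎

## 3 Implementation – computing the interval from the contingency table

Put $e_{k\ell}=n_{k\ell}-\hat un_{k.}-\hat vn_{.\ell}$ and $\bar e=n^{-1}\sum_{k,\ell}n_{k\ell}e_{k\ell}$. Then
$$\hat\sigma^2=\Big(\frac1{N^2}\sum_{k,\ell}n_{k\ell}(e_{k\ell}-\bar e)^2-\frac{\hat\gamma^2\hat\theta+\hat u^2(\hat a-\hat\theta)+\hat v^2(\hat b-\hat\theta)}N\Big)_+ .$$
Every quantity in (3) involves only the margins and the non-empty cells. With labels coded in $\{1,\dots,n\}$, the sparse representation of Sundqvist et al. (2020) therefore yields $I_n$ in $O(n)$ time and space.

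## 4 Optimality of Hubert and Arabie's ARI

### 4.1 The shortest honest interval at a given table

Following a standard principle (see Low, 1997), we exhibit tables that are hard to distinguish from $\pi$ and have a different index. Put
$$s=\sigma+\delta,\qquad\iota=\frac{p_0+up_1+vp_2+1/n}n,\qquad\beta=\frac{1-2\alpha}{10}.$$
Then $\iota\lesssim\tau\lesssim s$, and both $|\mu|$ and $\|h\|_{op}$ are at most $n\iota$.

A random table $\pi'$ is an *alternative of size $x$* if two conditions hold:

- the marginal law of an $n$-sample from $\pi'$ is within $4\beta$ of $\pi^{\otimes n}$ in total variation;
- with probability at least $1-\beta$, we have $|\Gamma(\pi')|\gtrsim x$ and $d'\lesssim d+\delta$, where $\Gamma$ is defined in (1).

We shall use Poissonization. Fix $\nu=C_0n$, with $C_0=C_0(\alpha)$ such that a Poisson variable of mean $\nu/2$ is at least $n$ with probability at least $1-\beta$. Consider a random intensity of total mass at least $\nu/2$, with normalization $\pi'$. If the mixed Poisson process is within $\beta$ of the process of intensity $\nu\pi$, then the $n$-samples are within $3\beta$. To see this, select $n$ of the points at random.

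**Lemma 5 (Adding mass to a few cells).** *There is an alternative of size $\iota+\delta$.*

*Proof.* It suffices to obtain the sizes $\iota$ and $\delta$ separately. Let $t=\beta/n$. Replacing a table $\pi^*$ by $(1-t)\pi^*+t\omega$, for any probability $\omega$, moves the law of the sample by at most $\beta$. Write $\Gamma_{k\ell}$ for the resulting $\Gamma$ when $\omega$ is the point mass at $(k,\ell)$. Let $\circ$ and $\bullet$ be unused labels. The first line of (1) gives
$$\Gamma_{k\ell}-\Gamma_{k\circ}-\Gamma_{\circ\ell}+\Gamma_{\circ\circ}=2t(1-t)\pi^*_{k\ell}-4(1-\rho)t^2(1-t)^2\pi^*_{k.}\pi^*_{.\ell}\ \ge\ t\pi^*_{k\ell}-8t^2 .\tag{9}$$

*Size $\iota$.* Take $\pi^*=\pi$. With $b''=(1-t)^2b+t^2\ge b-2t$,
$$\Gamma_{\circ\circ}-\Gamma_{k\circ}=2t(1-t)\pi_{k.}\big(\rho/2+(1-\rho)b''\big)\ge tu\pi_{k.}-8t^2,$$
and symmetrically for columns. Now let $\omega$ be uniform on each of the four sets of cells $\{\circ\circ\}$, $\{\circ\circ,\circ\bullet\}$, $\{\circ\circ,\bullet\circ\}$, $\{\circ\circ,\bullet\bullet\}$. The four values of $\Gamma$, with signs $+,-,-,+$, sum to $t^2/2-(1-\rho)t^4/4\ge t^2/4$.

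The largest $|\Gamma|$ among all these choices is thus $\gtrsim t^2$, which absorbs the terms $8t^2$. It is therefore $\gtrsim t(p_0+up_1+vp_2+t)\asymp\iota$.

*Size $\delta$.* Let $\Lambda_0$ be a large constant. If $nm_0\le\Lambda_0(np_0+1)$, then $\delta\le\Lambda_0\iota$ and we are done. Otherwise we hide a heavy cell at a random place. Hidden-coordinate mixtures are used for entropy estimation by Adibi and Krysta (2026), with Poissonization and truncation, and by Skórski (2026). Here the mixing weights must be adapted to an arbitrary table.

Let $r=\lfloor nm_0/3\rfloor$, and let $X_z$ be independent Poisson counts with means $\lambda_z=\nu\pi_z\lesssim r/\Lambda_0$. By the variance bound of Lemma 2,
$$\sum_z\mathbb P(X_z>r)\ge1-4/\Lambda_0-\beta\ge1/2 .$$
Choose a cell $z$ with probability $c_z$ proportional to $\mathbb P(X_z>r)$, and raise its intensity to $r/2$. The likelihood ratio is $\mathcal L=\sum_zc_z\mathcal L_z(X_z)$, where $\mathcal L_z$ is the increasing likelihood ratio of the two Poisson laws. For $i\le r$,
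$$c_z\mathcal L_z(i)\le\frac{2\,\mathbb P(X_z>r)}{\mathbb P(X_z=r)}\le\frac{4\lambda_z}r\lesssim\frac1{\Lambda_0}.$$
The sum $\sum_zc_z\mathcal L_z(X_z)1\{X_z\le r\}$ has independent terms and mean in $[1-2/r,1]$. Its variance is thus $\lesssim1/\Lambda_0$. It is at most $\mathcal L$, whose mean is one, so $\mathbb E|\mathcal L-1|\lesssim\Lambda_0^{-1/2}$. This is below $\beta$ for large $\Lambda_0$.

The normalized table $\pi^*$ mixes $\pi$ with a point mass at $z$ of weight $\asymp m_0\ge\Lambda_0/n$, with constants independent of $\Lambda_0$. For large $\Lambda_0$, one of the four tables in (9) therefore has $|\Gamma|\gtrsim tm_0\asymp\delta$. We select it for each $z$.

It remains to bound $d'$. All the tables used mix $\pi$ with another probability of weight $t'\lesssim m_0$. Hence $\sqrt{a'}\le\sqrt a+t'$, and likewise for $b'$. If $\theta\le1/2$, this gives $d'\lesssim a+b+m_0^2\lesssim d+\delta$. If $\theta>1/2$, no cell is hidden, and $d'\le d+2t\lesssim d+\delta$. ∎

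The next lemma captures the second-order variance. Random signs on the cells, as in Paninski (2008) and Adar (2026), reach only the term $\gamma^2\theta$ of (6). For the other two terms we use skewed perturbations within rows or columns.

**Lemma 6 (Perturbing all the clusters).** *There is $\Lambda=\Lambda(\alpha)$ such that, if $\iota+\delta\le s/\Lambda$ and $\sigma_1\le s/\Lambda$, there is an alternative of size $s$.*

*Proof.* For large $\Lambda$ we have $\sigma_2\ge s/2$, so $\|h\|\ge ns/4$. As $\|h\|\le2$, we also have $\theta\le n\iota\le1/2$. We choose nonnegative functions $f_i$ with disjoint supports, and put
$$e_i=\|f_i\|^2,\qquad e=\Big(\sum_ie_i^2\Big)^{1/2},\qquad w=\frac\eta{ne},\qquad\Delta=\sum_i\xi_if_i .$$
Here $\eta\le1$ is a constant, and the $\xi_i$ are independent and centered, with variance $w$. There are two constructions.

*Cells.* If $|\gamma|\sqrt\theta\ge\beta ns/300$, the $f_i$ are the indicators of the cells and $\xi_i=\pm\sqrt w$. Then $e=\sqrt\theta$ and $ne\gtrsim n^2s\ge\Lambda$, so $w\le1/4$.

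*Rows.* Otherwise, by (6) and symmetry, we may assume $u\sqrt{\bar a}\ge ns/8$. Split each row with $\bar a_k:=\pi_{k.}^2-\sum_\ell\pi_{k\ell}^2>0$ into two sets of cells, of masses $P_k\ge Q_k$, so that $4P_kQ_k\ge\bar a_k$. Such a split exists because a uniformly random one gives equality on average.

Put $r_k=(Q_k/P_k)^{1/4}$. Let $f_k$ equal $r_k$ on the heavier set and $1/r_k$ on the lighter one. Then $e_k=2\sqrt{P_kQ_k}$, $e_k/r_k^2=2P_k$ and $e^2\ge\bar a$. Let $\xi_k$ take the two values $-c_k$ and $w/c_k$, where $c_k=\min(\sqrt w,r_k/2)$. The key estimate is
$$\zeta:=\frac{p_1}{ne^2}\le\frac{u\cdot up_1}{nu^2\bar a}\lesssim\frac\iota{n^2s^2}\le\frac{\iota^2}{s^2}\le\Lambda^{-2}.\tag{10}$$
It gives $e_k\xi_k^2\le we+8w^2p_1=(1+8\eta\zeta)\eta/n$.

*Indistinguishability.* In both constructions, $\Delta\ge-1/2$ and $e_i\xi_i^2\le2\eta/n$ for large $\Lambda$. Use the intensity $\nu\pi(1+\Delta)$, and let $(\xi_i')$ be an independent copy of $(\xi_i)$. If $2C_0\eta\le1$, the second moment of the likelihood ratio is
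$$\prod_i\mathbb E\exp(\nu e_i\xi_i\xi_i')\le\exp(\nu^2w^2e^2)=\exp(C_0^2\eta^2),$$
since $\exp(x)\le1+x+x^2$ on $[-1,1]$. Fix $\eta$, independently of $\Lambda$, so that the total variation is at most $\beta$.

*Change of the index.* We have $\pi'=\pi(1+\Delta)/M$ with $M=1+\langle1,\Delta\rangle\ge1/2$. For any kernel $H$ with Hoeffding components $\mu_H$ and $\psi_H$,
$$M^2(\mathbb E_{\pi'}H-\mu_H)=2\langle\psi_H,\Delta\rangle+\langle\Delta,H\Delta\rangle-\mu_H\langle1,\Delta\rangle^2 .\tag{11}$$
In the rest of this proof, $O_P$ is uniform in $n$, $\pi$ and $\Lambda$. Bessel's inequality gives $\mathbb E\langle\phi,\Delta\rangle^2\le we\|\phi\|^2\le\|\phi\|^2/n$ for every $\phi$. In particular $M=O_P(1)$.

The nonnegative variable $\langle\Delta,A\Delta\rangle$ has mean at most $we\|A\|\le\sqrt a/n$, and $\|\psi_A\|^2\le ap_1$. So (11) gives
$$a'-a=O_P\big(\sqrt{a(p_1+1/n)/n}\big),\qquad b'-b=O_P\big(\sqrt{b(p_2+1/n)/n}\big).$$
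Hence $d'=d+O_P(\sqrt{Jd})=O_P(d+\delta)$. Both $b(p_1+1/n)$ and $a(p_2+1/n)$ are $\lesssim n\tau\lesssim ns$. One of them is $\lesssim n\iota$, by item 1 of Lemma 3 or its symmetric version. Thus $(a'-a)(b'-b)=O_P(\sqrt{\iota s})$.

Let $(h_{ii'})$ be the matrix of $h$ in the orthonormal family $f_i/\sqrt{e_i}$. The off-diagonal part of $\langle\Delta,h\Delta\rangle$ has second moment
$$2w^2\sum_{i\ne i'}e_ie_{i'}h_{ii'}^2\le2w^2\sum_ie_i^2\sum_{i'}h_{ii'}^2\le2w^2e^2\|h\|_{op}^2\le2\iota^2 .$$
The first and last terms of (11), for $H=h$, are $O_P(\sigma_1)$ and $O_P(\iota)$. Substituting in (1),
$$M^2\Gamma(\pi')=\sum_i\xi_i^2\langle f_i,hf_i\rangle+O_P(s/\sqrt\Lambda).\tag{12}$$

For cells, the sum equals $\eta\gamma\sqrt\theta/n$, of absolute value at least $\eta\beta s/300$. For rows,
$$\langle f_k,hf_k\rangle\le|\gamma|\,e_k\max_\ell\pi_{k\ell}-ue_k^2/2 .$$
The contribution of the first terms has mean at most $w|\gamma|e\sqrt\theta\le\eta\beta s/300$. It is thus at most $\eta s/75$ with probability at least $1-\beta/4$.

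Next, $\sum_k\xi_k^2e_k^2$ has mean $we^2$. Only the rows with $c_k<\sqrt w$ contribute to its variance, which is at most
$$\sum_k4w^3e_k^4/r_k^2\le8w^3e^3p_1=8\eta\zeta\,(we^2)^2 .$$
By (10), for large $\Lambda$, we have $\frac u2\sum_k\xi_k^2e_k^2\ge uwe^2/4\ge\eta s/32$ with probability at least $1-\beta/4$. On both events, the sum in (12) is at most $-\eta s/60$.

In either construction, taking $\Lambda$ large makes the remainder in (12) negligible. ∎

**Theorem 3 (Optimality at every table).** *For every $n\ge4$, every honest interval $I$ and every table $\pi$,*
$$\mathbb E_\pi|I|\gtrsim\mathcal R_n(\pi).$$
*Consequently, with constants depending only on $\alpha$,*
$$\mathbb E_\pi|I_n|\ \asymp\ \inf_{I\ \mathrm{honest}}\mathbb E_\pi|I|\ \asymp\ \mathcal R_n(\pi),$$
*even though the competing interval may be tailored to $\pi$.*

*Proof.* We first check that an alternative of size $s$ always exists. By Lemmas 5 and 6, only the case $\sigma_1>s/\Lambda$ remains.

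Take $\pi'=\pi(1+\Delta)$ with $\Delta=2\eta\psi/(n\sigma_1)$. Then $\|\Delta\|^2=\eta^2/n$ and $|\Delta|\le4\eta\iota/\sigma_1\lesssim\eta$. The $\chi^2$ divergence between the samples is at most $\exp(\eta^2)-1$. By (11), $|a'-a|\lesssim\eta\sqrt{am_1/n}$, and likewise for $b$. Hence $\Gamma(\pi')=\eta\sigma_1+O(\eta^2\tau)$, which is $\gtrsim s$ for a small constant $\eta$. Finally, $\pi'\le2\pi$ implies $d'\le16d$, because each of $a,1-a,b,1-b$ is the probability of an event on pairs.

Now draw the sample from an alternative of size $s$. With probability at least $1-\beta$,
$$|\rho'-\rho|=|\Gamma|/d'\gtrsim s/(d+s)\ge\mathcal R_n(\pi)/2 .$$
By honesty, $I$ contains a point at distance $\gtrsim\mathcal R_n(\pi)$ from $\rho$ with probability at least $1-\alpha-\beta$. This event depends on the sample only, so it has probability at least $1-\alpha-5\beta$ under $\pi$. Under $\pi$, the interval also contains $\rho$ with probability at least $1-\alpha$. Both happen with probability at least $5\beta$. ∎

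**Corollary (When the index can be learned).** *Along a sequence of tables, honest intervals of vanishing expected length exist if and only if $\delta/d\to0$. For tables with $\theta\le1/2$ this means $n^2(a+b)\to\infty$. For tables with $\theta>1/2$ it means $n(2-a-b)\to\infty$.*

*Proof.* Lemma 3 gives $\sigma^2/d^2\lesssim\delta/d+\sqrt{\delta/d}$, which proves the first claim. If $\theta\le1/2$, use $d\asymp a+b$ and $n^{-2}\le\delta\le n^{-2}+\sqrt\theta/n$. Otherwise use $d\asymp2-a-b$ and $\delta\asymp1/n$. ∎

### 4.2 Study of the leading constant

**Theorem 4 (Exact efficiency).** *Consider a sequence of tables $\pi_n$ with $\tau/\sigma\to0$ and $\theta=O(n^2\sigma^2)$. The second condition follows from the first if $\rho$, $a$ and $b$ stay bounded away from $1$. Then, for $x<q$, no sequence of honest intervals $I$ satisfies*
$$\mathbb P_{\pi_n}\big(|I|\le2x\sigma/d\big)\to1,$$
*whereas $I_n$ does for every $x>q$.*

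*Proof.* The claim on $I_n$ is part of Theorem 2. Lemma 3 gives $\|h\|=O(n\sigma)$. Suppose $b\le a\le1-c$ and $\rho\le1-c$. If $b\le c/2$, then $\gamma\ge c^2/2$ and $\theta=O(\|h\|^2)$. Otherwise $n\tau\ge ab\ge c^2/4$, so $n\sigma\to\infty$. In both cases $\theta=O(n^2\sigma^2)$.

For the lower bound we use Le Cam's method (van der Vaart, 1998), on a family of mixtures that moves both Hoeffding components.

*A family of random tables.* Fix $R\ge1$ and let $w=1/(N\sigma)$. Let $g_+$ be the degenerate part of $AB+uA+vB$. It is $O(\tau)$-small, and $\|g_+\|^2\lesssim\theta+\|h\|^2=O(n^2\sigma^2)$. Attach independent random signs $\xi$ to all cells, rows and columns. For $|t|\le R$, put
$$X_t(k,\ell)=\sqrt{w(R+t)}\,\xi_{k\ell}+\sqrt{w(R-t)}\,\big(\sqrt u\,\xi_{k.}+\sqrt v\,\xi_{.\ell}\big),$$
$$\phi_t=\frac{2t\psi}{n\sigma},\qquad\Delta_t=\phi_t+X_t-\langle1,X_t\rangle,\qquad\pi'=\pi(1+\Delta_t).$$
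Since $w$ and $\max|\phi_t|$ are $O(\tau/\sigma)$, we have $\max|\Delta_t|\to0$ deterministically. So $\pi'$ is a table and $d'/d\to1$.

The covariance kernel of $\Delta_t$ is $\Sigma_t=w(Rg_++tg)$, and
$$\|\phi_t\|=O(n^{-1/2}),\qquad\|\Sigma_t\|=O(1/n),\qquad\|\Sigma_t\|_{op}=o(1/n).$$
A quadratic form in random signs has variance at most twice the sum of its squared coefficients. It follows that, for any function $\phi$ and kernel $H$,
$$\langle\phi,\Delta_t\rangle=\langle\phi,\phi_t\rangle+o_P\Big(\frac{\|\phi\|}{\sqrt n}\Big),\qquad\langle\Delta_t,H\Delta_t\rangle=\langle H,\Sigma_t\rangle+O_P\Big(\frac{\|H\|_{op}}n\Big).\tag{13}$$

Define
$$W_t=\sum_i\phi_t(Z_i)+\sum_{i<j}\Sigma_t(Z_i,Z_j)=W_0+tT/\sigma .$$
Under $\pi$, its variance is $V_t=n\|\phi_t\|^2+N\|\Sigma_t\|^2=V_0+2t\chi+t^2$, where $\chi=\mathrm{Cov}(W_0,T/\sigma)$. Pass to a subsequence on which $V_0$ and $\chi$ converge, and keep the same symbols for the limits. By Lemma 1 and the Cramér–Wold device, $(W_0,T/\sigma)$ has a Gaussian limit.

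By (11) and (13), $a'-a=O_P(\sqrt{am_1/n})$, and likewise for $b$, so their product is $O_P(\tau)$. Then (1) gives
$$\Gamma(\pi')=2\langle\psi,\phi_t\rangle+\langle g,\Sigma_t\rangle+o_P(\sigma)=\sigma\big(\chi+t+o_P(1)\big).\tag{14}$$

*The likelihood ratio.* Let $\mathbb Q_t$ be the marginal law of a sample from $\pi'$, and $\mathcal L_t$ its density with respect to $\pi^{\otimes n}$. With an independent copy $\Delta_t'$,
$$\mathbb E\mathcal L_t^2=\mathbb E(1+\langle\Delta_t,\Delta_t'\rangle)^n\le\mathbb E\exp(n\langle\Delta_t,\Delta_t'\rangle).$$
Since $\cosh y\le\exp(y^2/2)$, replacing each of the two families of signs by Gaussians can only increase this bound. Let $\lambda_i=o(1)$ be the eigenvalues of $n\Sigma_t$, and $y_i$ the coordinates of $\sqrt n\phi_t$ in an eigenbasis. Gaussian integration gives, uniformly in $t$,
$$\mathbb E\mathcal L_t^2\le\prod_i(1-\lambda_i^2)^{-1/2}\exp\frac{y_i^2}{1-\lambda_i}=\exp(V_t+o(1)).\tag{15}$$

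Given $\pi'$, the mean of $W_t$ is $n\langle\phi_t,\Delta_t\rangle+N\langle\Delta_t,\Sigma_t\Delta_t\rangle=V_t+o_P(1)$, by (13). Its variance is $n\mathbb V_{\pi'}(\phi_t+(n-1)\Sigma_t\Delta_t)$, plus $N$ times the squared distance in $L^2(\pi'\otimes\pi')$ from $\Sigma_t$ to the additive kernels. This is also $V_t+o_P(1)$, because $\pi'/\pi\to1$ uniformly and
$$\mathbb E\|\Sigma_t\Delta_t\|^2=\|\Sigma_t\phi_t\|^2+\mathrm{tr}\,\Sigma_t^3=o(n^{-3}).$$
The kernel of $W_t$ is $O(\tau/\sigma)$-small under $\pi'$. By Lemma 1, $W_t$ converges to $\mathcal N(V_t,V_t)$ under $\mathbb Q_t$.

Let $F(y)=\exp(y-V_t/2)$ and $F_c=\min(F,c)$. Expanding the square and using (15),
$$\limsup_n\mathbb E\big(\mathcal L_t-F_c(W_t)\big)^2\le\int(F-F_c)^2\,d\mathcal N(0,V_t).$$
Letting $c\to\infty$ shows that
$$\mathcal L_t-\exp(W_t-V_t/2)\to0\quad\text{in probability under }\pi .\tag{16}$$

*Conclusion.* Suppose that honest intervals as in the statement exist, and let $x<x'<q$. Let $Y=d(\tilde\rho-\rho)/\sigma-\chi$, where $\tilde\rho$ is the midpoint of $I$. By (15), the bound on $|I|$ also holds with $\mathbb Q_t$-probability tending to one. Honesty and (14) give $\mathbb Q_t(|Y-t|\le x')\ge1-\alpha-o(1)$. By Fatou's lemma,
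$$2R(1-\alpha)\le\liminf_n\ \mathbb E\sup_y\int_{|t|\le R,\ |t-y|\le x'}\mathcal L_t\,dt .$$
By (15), the supremum is bounded in $L^2$. Also by (15), on events where $W_0$ and $T/\sigma$ are bounded, (16) holds in $L^1$ and can be integrated over $t$. We may therefore pass to the Gaussian limit.

In the limit, $T/\sigma-\chi$ is standard normal after tilting by $\exp(W_0-V_0/2)$. The right side thus equals
$$\int_{\mathbb R}\sup_y\int_{|t|\le R,\ |t-y|\le x'}\Phi'(\omega-t)\,dt\,d\omega\ \le\ 2R\big(2\Phi(x')-1\big)+1 .$$
Here we bounded the supremum by $2\Phi(x')-1$ for $|\omega|\le R$, and by $\Phi(R-|\omega|)$ otherwise. Since $2\Phi(x')-1<1-\alpha$, a large $R$ gives a contradiction. ∎

**Remark.** The $MARI$ of Sundqvist et al. (2020) replaces $\hat a\hat b$ by an unbiased estimator $\hat\theta_0$ of $ab$. Their decomposition into pairs, triplets and quadruplets gives
$$\mathbb E|\hat\theta_0-\hat a\hat b|\lesssim\frac{ab}n+\frac\theta{n^2}+\frac1n\sum_{k,\ell}\pi_{k\ell}\pi_{k.}\pi_{.\ell}\lesssim\tau .$$
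The difference between the two adjustments is thus at most of the order of $\sigma+\delta$ at every table, and it is negligible when $\tau/\sigma\to0$.

### 4.3 Three scenarios

**Scenario 1: a fixed table with $\psi\ne0$.** Here $\mathcal R_n\asymp n^{-1/2}$ and $\tau/\sigma\to0$. Theorems 1 and 4 recover the classical theory.

**Scenario 2: independent clusterings, each with $K\ge2$ equal clusters.** Here $h=(A-a)(B-b)-ab$, so $\psi=0$ and the delta method gives a zero variance. The true value is $\sigma/d=N^{-1/2}$, and
$$\mathcal R_n\asymp\min\{1,\ 1/n+K/n^2\}.$$
Counting triples within cells gives $nm_0\le2+nK^{-4/3}$. So $\tau/\sigma\asymp Km_0+m_1\to0$ when $K\to\infty$ and $K=o(n)$. The $ARI$ is then exactly efficient at rate $1/n$, while the jackknife term $S_1$ overstates the standard error by a factor $\sqrt2$.

For $K=2$, a direct computation shows that $4n^2(S_1(\hat h)^2-S_2(\hat h)^2)$ converges in law to $\chi_1^2-1$. Thus $\hat\sigma=0$ with limiting probability about $0.68$, and the last term of (3) cannot simply be dropped.

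**Scenario 3: identical clusterings with $K=n$ equal clusters.** Each of $\hat\theta,\hat a,\hat b$ has a relative error of order $n^{-1/2}$, but these errors cancel and $\sigma=0$. The classical estimate of the largest count (Raab and Steger, 1998) gives
$$\mathcal R_n\asymp\frac{\log n}{n\log\log n}.$$
The logarithmic factor has a simple meaning. The largest observed cluster may really be large, and the two clusterings may disagree on a part of it that was not sampled.

## 5 Conclusion

The multinomial model supports inference on the Adjusted Rand Index without any restriction on the clusters.

- One interval, computed as fast as the index itself, is valid for all tables and all $n\ge4$.
- The best attainable expected length at a table is of order $\min\{1,(\sigma+\delta)/d\}$, and this interval attains it at all tables simultaneously.
- When $\tau/\sigma$ is small, the plain interval $\hat\rho\pm q\hat\sigma/\hat d$ has nearly nominal coverage. Under the conditions of Theorem 4, no honest interval is asymptotically shorter.

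Two points remain open. We have not computed a numerical value of $C_\alpha$, and the value that follows from the proofs would be conservative. Also, the exact leading constant is not determined when $\theta/(n^2\sigma^2)$ is unbounded, although Theorem 3 still gives the optimal order there.
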